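# A Short Proof of the Feasibility Conditions for Network Alignment in Three-Source Three-Destination Unicast Networks with Delays

Claude

*Autonomous unpublished manuscript*

*Abstract*—Ganesan, Bavirisetti and Rajan (arXiv:1203.5915) studied Precoding Based Network Alignment (PBNA) for three unicast sessions over an acyclic network with delays, using a Fourier transform and block time varying local encoding kernels (LEKs). They showed that this scheme is feasible exactly under the conditions found by Meng et al. (arXiv:1202.3405) for networks without delays. We give a short, self-contained proof in the same setting: every source has a path to every destination, precoding extends over $2n+1\ge5$ blocks, and the field is sufficiently large and of characteristic two. The theorem of Meng et al. is not assumed, and follows as a special case. The graph-theoretic part of the proof examines a single link and two of its LEKs.

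## I. INTRODUCTION

In linear network coding, the transfer functions of a network are polynomials in its local encoding kernels (LEKs) [1]. Das et al. [2] treated a network with three unicast sessions as an interference channel with these gains, and applied the alignment scheme of Cadambe and Jafar [3] to it. The resulting scheme, Precoding Based Network Alignment (PBNA), aims at a rate close to one half for each session. It can fail, because the graph may force algebraic relations among the gains.

The sufficient conditions of [2] exclude infinitely many relations. Meng et al. [4] (see also [5]) reduced them to a finite list and proved the list necessary. Their proof uses a classification of the admissible precoders, a disjoint-path lemma, a linearization property obtained by constructing subgraphs, a square-term property, and a coprimality lemma. Han, Wang and Shroff [6] gave a graph-theoretic characterization, using the factorization of transfer functions along one-edge cuts.

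Bavirisetti et al. [7] showed that a Discrete Fourier Transform (DFT) splits a network with delays into $k$ instantaneous networks, which we call *frequencies*. Ganesan, Bavirisetti and Rajan [8] combined this with LEKs that change from block to block. Their main theorem, which also appears in [9], says that the conditions of Meng et al. decide the feasibility of this scheme too. The proof in [8] reruns the reduction of [4] at each frequency and then analyzes cancellations among triples of paths.

One can pass between frequencies more directly, by absorbing the delays into the LEKs. This is implicit in [1], and we claim no novelty for it. On its own, however, it leaves all the difficulty inside the theorem of [4]. The purpose of this paper is to remove that difficulty. Our contributions are the following.

- The infinite list of relations is reduced to the finite one by examining the last link that leads to a given destination and to some other destination (Lemma 2). No subgraph construction, disjoint-path argument or factorization along cuts is needed.
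- Necessity is proved by a dimension count, without classifying the precoders.
- One construction gives sufficiency in both of the cases that [4] and [8] treat separately. It works at all $k$ frequencies at once when the field has more than $9k(n+2)$ elements, where $2n+1$ is the number of blocks.

As in [8], the field has characteristic two, $n\ge2$, and every source has a path to every destination. The idea of comparing degrees in a single LEK comes from [4]. The precoders are essentially those of [2], [3], and Lemma 3 is a standard fact that also appears in [6].

Section II sets up the model. Section III describes the scheme and rewrites its requirements in terms of two subspaces. Section IV proves the feasibility theorem, and Section V concludes.

*Notations:* We write $\mathbb F=\mathbb F_{2^m}$ and $N=2n+1$. The column space of a matrix $V$ is $\mathrm{Span}(V)$. The degree of a rational function in one variable is the larger of the degrees of its numerator and denominator in lowest terms. Recall that degrees multiply under composition, and that a nonconstant rational function is transcendental over its field of coefficients.

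## II. BACKGROUND

The network is a finite directed acyclic graph with sources $S_1,S_2,S_3$ and destinations $T_1,T_2,T_3$, where $T_i$ demands the symbols of $S_i$. Attach an input link $s_i$ to $S_i$ and an output link $t_j$ to $T_j$. Each pair $(e,f)$ of consecutive links has an LEK $x_{ef}$. The vector of LEKs is denoted by $\underline\varepsilon$, and its entries are indeterminates until values are assigned.

We say that $e$ *reaches* $f$ if some path begins with $e$ and ends with $f$, allowing $e=f$. Let $m(e,f)\in\mathbb F_2[\underline\varepsilon]$ be the sum, over all such paths, of the product of the LEKs along the path, with $m(e,e)=1$. Distinct paths give distinct monomials, so $m(e,f)\ne0$ iff $e$ reaches $f$. Put $m_{ij}=m(s_i,t_j)$. Following [8, Sec. IV], we assume throughout that all nine $m_{ij}$ are nonzero.

A path passes from $e$ to $f$ at most once. Hence

$$m_{ij}=m(s_i,e)\,m(f,t_j)\,x_{ef}+(\text{terms free of }x_{ef}),\tag{1}$$

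and the factors $m(s_i,e)$ and $m(f,t_j)$ are free of $x_{ef}$.

### A. The Transform Approach

Let link $f$ have integer delay $d(f)$. The transfer function $M_{ij}(\underline\varepsilon,D)$ of the network with delays is obtained from $m_{ij}$ by replacing each $x_{ef}$ with $D^{d(f)}x_{ef}$. In [8] a common power of $D$ is also divided out, which affects none of the spans and ranks below.

Let $k$ divide $2^m-1$, and let $\alpha\in\mathbb F$ have order $k$. A cyclic prefix makes the network act on a block of $k$ symbols by cyclic convolution. The DFT diagonalizes this action, and the gain at frequency $p\in\{0,\dots,k-1\}$ is $M_{ij}(\underline\varepsilon,\alpha^p)$ [7]. Thus

$$M_{ij}(\underline\varepsilon,\alpha^p)=m_{ij}(\sigma_p\underline\varepsilon),\qquad \sigma_p:x_{ef}\mapsto\alpha^{p\,d(f)}x_{ef}.\tag{2}$$

Each $\sigma_p$ is an invertible change of variables. Frequency $0$ is the network without delays.

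## III. PBNA WITH THE TRANSFORM APPROACH AND BLOCK TIME VARYING LEKs

The scheme of [8] sends $N$ blocks and uses LEKs $\underline\varepsilon_l$ in block $l$. At frequency $p$, source $S_i$ has a message vector $X_i'(p)$, of length $n+1$ for $i=1$ and of length $n$ for $i=2,3$. A precoding matrix $V_i^{(p)}$ spreads this vector over the $N$ blocks. Destination $T_j$ then observes

$$\sum_{i=1}^3M_{ij}^pV_i^{(p)}X_i'(p),\qquad M_{ij}^p=\mathrm{diag}\big(m_{ij}(\sigma_p\underline\varepsilon_1),\dots,m_{ij}(\sigma_p\underline\varepsilon_N)\big).$$

The precoders may depend on $p$, but the LEKs are shared by all frequencies. For the rest of this section we fix $p$ and omit it.

*Definition 1:* A choice of LEKs and precoders is *aligned* at frequency $p$ if the $V_i$ have full column rank, the matrices $M_{12},M_{13},M_{23},M_{31},M_{32}$ are invertible, and

$$\begin{aligned}\mathrm{Span}(M_{31}V_3)&\subseteq\mathrm{Span}(M_{21}V_2),\\ \mathrm{Span}(M_{32}V_3)&\subseteq\mathrm{Span}(M_{12}V_1),\\ \mathrm{Span}(M_{23}V_2)&\subseteq\mathrm{Span}(M_{13}V_1).\end{aligned}\tag{3}$$

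For an aligned choice, $T_i$ *recovers* $X_i'(p)$ iff the $i$th of the matrices

$$[M_{11}V_1\ \ M_{21}V_2],\qquad[M_{22}V_2\ \ M_{12}V_1],\qquad[M_{33}V_3\ \ M_{13}V_1]\tag{4}$$

has rank $N$. These are the PBNA requirements of [8, eq. (10)]. The five matrices in Definition 1 are the cross matrices that are inverted in [8, Sec. IV].

Define

$$A=m_{12}m_{23}m_{31},\qquad B=m_{13}m_{21}m_{32},$$

$$Q_1=m_{11}m_{23}m_{32},\qquad Q_2=m_{22}m_{13}m_{31},\qquad Q_3=m_{33}m_{12}m_{21},$$

and put $\eta=B/A$ and $q_i=Q_i/A$. Let $U$ and $R_i$ be the diagonal matrices whose $l$th entries are $\eta(\sigma_p\underline\varepsilon_l)$ and $q_i(\sigma_p\underline\varepsilon_l)$ respectively.

*Lemma 1:* Fix LEKs for which the five matrices of Definition 1 are invertible. For aligned precoders, the spaces $\mathcal V=\mathrm{Span}(V_1)$ and $\mathcal P=\mathrm{Span}(M_{13}^{-1}M_{23}V_2)$ satisfy

$$\dim\mathcal V=n+1,\qquad\dim\mathcal P=\dim U\mathcal P=n,\qquad\mathcal P+U\mathcal P\subseteq\mathcal V.\tag{5}$$

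Every pair of subspaces satisfying (5) arises in this way. Moreover, $T_i$ recovers its message iff

$$R_1\mathcal V+U\mathcal P=\mathbb F^N\quad(i=1),\qquad R_i\mathcal P+\mathcal V=\mathbb F^N\quad(i=2,3).\tag{6}$$

*Proof:* By dimension, the first inclusion in (3) is an equality. It says that

$$\mathrm{Span}(V_3)=M_{31}^{-1}M_{21}M_{23}^{-1}M_{13}\mathcal P=M_{32}^{-1}M_{12}U\mathcal P.$$

The other two inclusions then read $U\mathcal P\subseteq\mathcal V$ and $\mathcal P\subseteq\mathcal V$. Conversely, given (5), the same formulas define the column spaces of aligned precoders. To obtain (6), multiply the matrices in (4) by $M_{32}M_{12}^{-1}M_{31}^{-1}$, $M_{12}^{-1}$ and $M_{13}^{-1}$ respectively. ∎

## IV. FEASIBILITY OF THE SCHEME

*Definition 2:* For a fixed odd $k>1$, PBNA is *feasible* if, for every $n\ge2$, there is a choice of LEKs and precoders that is aligned and lets all three destinations recover their messages at every frequency $p\ne0$.

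This is [8, Definition 2]. The field may be taken sufficiently large, as it is in the results of [4] on which [8] builds. Since $k$ is odd, there are arbitrarily large $m$ with $k\mid 2^m-1$.

*Definition 3:* Session $i$ is *coupled* if $Q_i\in\{A,\ B,\ A+B\}$.

The reduced feasibility conditions of Meng et al. [4, eqs. (10)–(12)] say that no session is coupled. The next lemma is the main step of the proof.

*Lemma 2:* If $q_i\in\mathbb F_2(\eta)$, then session $i$ is coupled.

*Proof:* Renumbering the sessions permutes the $Q_i$ and either fixes or exchanges $A$ and $B$. This preserves both the hypothesis and the conclusion, so we may take $i=1$.

Consider the links that are reached from $s_1$, reach $t_1$, and reach at least one of $t_2,t_3$. The link $s_1$ is one of them. Let $e$ be the last of them in a topological order. Exchanging sessions 2 and 3 if necessary, assume that $e$ reaches $t_2$. Choose links $f$ and $g$ immediately following $e$ such that $f$ reaches $t_1$ and $g$ reaches $t_2$. By the choice of $e$, the link $f$ reaches neither $t_2$ nor $t_3$. Put

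$$x=x_{ef},\qquad y=x_{eg},\qquad u_j=m(s_j,e).$$

The $u_j$ are free of $x$ and $y$, and $u_1\neq0$. By (1), among the nine transfer functions only $m_{11},m_{21},m_{31}$ can involve $x$.

By hypothesis there is $\varphi\in\mathbb F_2(z)$ such that

$$r_A:=\frac{Q_1}{A}=\frac{m_{11}m_{32}}{m_{31}m_{12}}=\varphi(\eta),\qquad r_B:=\frac{Q_1}{B}=\frac{m_{11}m_{23}}{m_{21}m_{13}}=\frac{\varphi(\eta)}{\eta}.$$

We may assume that $r_A\ne1$ and $r_B\ne1$, since otherwise session 1 is coupled.

**Case 1:** $\eta$ depends on $x$. Let $L$ be the field generated over $\mathbb F_2$ by the other LEKs. Each of $A,B,Q_1$ contains exactly one of the factors $m_{11},m_{21},m_{31}$, so all three lie in the two-dimensional $L$-space $L+Lx$. Since $B/A\notin L$, the elements $A,B$ form a basis of this space. Hence $Q_1=\lambda A+\mu B$ with $\lambda,\mu\in L$, that is, $\varphi(\eta)=\lambda+\mu\eta$.

As $\eta$ is transcendental over $L$, we get $\varphi(z)=\lambda+\mu z$. Therefore $\lambda=\varphi(0)$ and $\lambda+\mu=\varphi(1)$ lie in $\mathbb F_2$. Since $Q_1\ne0$, session 1 is coupled.

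**Case 2:** $\eta$ is free of $x$. Then so are $r_A$ and $r_B$, and hence so are the ratios $c_j=m_{j1}/m_{11}$. Comparing the coefficients of $x$ in $m_{j1}=c_jm_{11}$ by means of (1) gives $u_j=c_ju_1\neq0$. Therefore

$$r_A=\frac{u_1m_{32}}{u_3m_{12}},\qquad r_B=\frac{u_1m_{23}}{u_2m_{13}}.\tag{7}$$

Regard these as functions of $y$. Both have degree at most one.

By (1), the numerator and denominator of $r_A$ in (7) have the same nonzero coefficient of $y$, namely $u_1u_3\,m(g,t_2)$. So $r_A$ takes the value $1$ at $y=\infty$. Since $r_A\ne1$, it has degree exactly one. From $r_A=\varphi(\eta)$ we get $\deg\varphi=\deg_y\eta=1$.

The function $\varphi(z)/z$ is nonconstant, because the only nonzero constant in $\mathbb F_2$ is $1$ and $r_B\ne1$. So $r_B$ depends on $y$, which forces $m(g,t_3)\ne0$. By (1) and (7) again, $r_B$ takes the value $1$ at $y=\infty$. Hence so does $\eta=r_A/r_B$, and therefore $\varphi(1)=1$.

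The only functions of degree one in $\mathbb F_2(z)$ that fix $1$ are $z$ and $1/z$. The first gives $r_B=1$. The second gives $r_B=\eta^{-2}$, which has degree two in $y$. Both are contradictions. ∎

We also need the following standard fact (cf. [6, Proposition 1]).

*Lemma 3:* Let $h_1,\dots,h_N\in\mathbb F_2[\xi]$ be linearly independent over $\mathbb F_2$, and let $\xi_1,\dots,\xi_N$ be disjoint copies of the vector of variables $\xi$. Then $\det[h_a(\xi_l)]_{l,a}$ is a nonzero polynomial.

*Proof:* We use induction on $N$, the case $N=1$ being clear. Expanding along the last row gives $\sum_aC_a\,h_a(\xi_N)$, where the cofactors $C_a$ are free of $\xi_N$ and $C_N\ne0$. If this sum were zero, extracting the coefficient of a monomial that occurs in $C_N$ would give a nontrivial linear relation among the $h_a$. ∎

*Theorem 1:* Suppose that every source has a path to every destination, $n\ge2$, and $k\mid2^m-1$.

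(a) If session $i$ is coupled, then for every $p$, no choice aligned at frequency $p$ lets $T_i$ recover $X_i'(p)$.

(b) Let $I$ be a nonempty set of sessions that are not coupled, and let $2^m>9k(n+2)$. Then there is a choice of LEKs and precoders, aligned at every frequency, for which $T_i$ recovers $X_i'(p)$ for all $i\in I$ and all $p$.

*Proof:* *(a) Necessity.* We have $q_i=\lambda+\mu\eta$ with $\lambda,\mu\in\mathbb F_2$. So $R_i=\lambda\,\mathrm{Id}+\mu U$, whatever the LEKs and the frequency. We apply Lemma 1.

If $i\in\{2,3\}$, then $R_i\mathcal P\subseteq\mathcal V$, and (6) fails.

If $i=1$, then (5) gives $\dim(\mathcal P\cap U\mathcal P)\ge n-1\ge1$. A nonzero vector $v$ in this intersection lies in $\mathcal V$ and satisfies $R_1v=\lambda v+\mu Uv\in U\mathcal P$. Hence $\dim(R_1\mathcal V+U\mathcal P)\le2n$, and (6) fails.

*(b) Sufficiency.* If $\eta\ne1$, put $\theta=\eta$ and $\xi=\underline\varepsilon$. If $\eta=1$, let $\theta$ be a new indeterminate, fixed by every $\sigma_p$, and put $\xi=(\underline\varepsilon,\theta)$. In both cases $\theta$ is transcendental over $\mathbb F_2$ and $\eta\in\{\theta,1\}$.

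For $i\in I$ we have $q_i\notin\mathbb F_2(\theta)$. In the first case this is Lemma 2. In the second it holds because $q_i$ is free of $\theta$ and is neither $0$ nor $1$. To each $i\in I$ attach the list of $N$ functions

$$\begin{aligned}&q_1,\ q_1\theta,\ \dots,\ q_1\theta^{n},\quad\eta,\ \eta\theta,\ \dots,\ \eta\theta^{n-1}&&(i=1),\\&q_i,\ q_i\theta,\ \dots,\ q_i\theta^{n-1},\quad1,\ \theta,\ \dots,\ \theta^{n}&&(i=2,3).\end{aligned}\tag{8}$$

Each list is linearly independent over $\mathbb F_2$, since a nontrivial relation would either make $\theta$ algebraic or put $q_i$ in $\mathbb F_2(\theta)$.

Multiplying a list by $A^{n+1}$ gives polynomials of degree at most $3(n+1)$ in each variable. Let $\Delta_i\ne0$ be their determinant as in Lemma 3, and put

$$\Delta(\xi_1,\dots,\xi_N)=\prod_{i\in I}\Delta_i\cdot\prod_{l=1}^N\ \prod_{a,b=1}^3m_{ab}(\underline\varepsilon_l).$$

Each variable occurs in only one row of each determinant, so $\Delta$ has degree at most $9(n+1)+9=9(n+2)$ in each variable. Since the $\sigma_p$ are invertible,

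$$\prod_{p=0}^{k-1}\Delta(\sigma_p\xi_1,\dots,\sigma_p\xi_N)$$

is a nonzero polynomial over $\mathbb F$. Its degree in each variable is less than $|\mathbb F|$, so it is nonzero at some point with coordinates in $\mathbb F$. Fix such a point. This fixes the LEKs and makes every $M_{ab}^p$ invertible, and with them $U$.

At frequency $p$, let $w_j\in\mathbb F^N$ be the vector with entries $\theta(\sigma_p\xi_l)^j$, $1\le l\le N$. Take

$$\mathcal V=\mathrm{Span}[w_0\ \cdots\ w_n],\qquad\mathcal P=\mathrm{Span}[w_0\ \cdots\ w_{n-1}].$$

For $i\in I$, the functions in (8), evaluated at $\sigma_p\xi_1,\dots,\sigma_p\xi_N$, give vectors spanning the left side of (6). As $\Delta_i$ does not vanish there, (6) holds. The same determinant shows that $w_0,\dots,w_n$ are independent. Finally, $Uw_j$ equals $w_{j+1}$ or $w_j$, so (5) holds. Lemma 1 now supplies the precoders. ∎

The main theorem of [8] follows, whether or not $\eta$ is constant.

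*Corollary 1:* Suppose that every source has a path to every destination. For $n\ge2$, $k\mid2^m-1$ and $2^m>9k(n+2)$, the following are equivalent.

1. No session is coupled.
2. Some choice is aligned and lets all destinations recover their messages at every frequency.
3. Some choice does so at frequency $0$.
4. Some choice does so at one or more frequencies.

In particular, PBNA is feasible in the sense of Definition 2 iff the reduced feasibility conditions hold.

*Proof:* Theorem 1(b) gives $1\Rightarrow2$, the implications $2\Rightarrow3\Rightarrow4$ are immediate, and Theorem 1(a) gives $4\Rightarrow1$. For the last statement, use part (b) with $m$ large and part (a), which needs no bound on $m$. ∎

The equivalence of 2 and 3 is [8, Theorem 3], together with its counterpart for constant $\eta$. The equivalence of 1 and 3 contains the main theorem of [4].

*Remark 1 (Other forms of the conditions):* Meng et al. work with the ratios

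$$\pi_1=B/Q_1,\qquad\pi_2=Q_2/A,\qquad\pi_3=Q_3/A.$$

Suppose that $\eta$ is not constant, and let $\mathcal S=\{1,\ \eta,\ \eta+1,\ \eta/(\eta+1)\}$. If session $i$ is coupled, then $\pi_i\in\mathcal S$ by inspection. The converse follows from Lemma 2, since $\mathcal S\subset\mathbb F_2(\eta)$.

If $\eta$ is constant, then $A=B$, and session $i$ is coupled iff $\pi_i$ is constant. This is the criterion in [8, Lemma 2]. By (2), each of these identities holds at frequency $p$ iff it holds at frequency $0$.

*Remark 2 (A normalization in [8]):* The ratios printed in [8] are $b_1=\pi_1$, $b_2=\pi_2$ and $b_3=\pi_3/\eta$. To agree with [4], the test against $\mathcal S$ must be applied to $\eta b_3$ in place of $b_3$.

The difference matters. Let $S_2,S_3$ reach $T_1,T_3$ only through one common link, and give each of the other five source-destination pairs its own direct link. Then $\eta$ is nonconstant and $Q_3=A$, so session 3 is coupled. Yet $b_3=1/\eta\notin\mathcal S$, and $b_1,b_2\notin\mathcal S$ because each involves LEKs absent from $\eta$. The statement of [8, Theorem 3] is unaffected.

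## V. CONCLUSION

We have proved from first principles that PBNA with the transform approach and block time varying LEKs is feasible exactly under the reduced feasibility conditions. The result holds over sufficiently large fields of characteristic two, when every source has a path to every destination. The proof rests on the existence of an LEK that affects only one destination, so that $A$, $B$ and $Q_i$ are all affine in it. The field size it requires does not depend on the size of the network or on its delays.

We have not treated networks in which some cross transfer function vanishes, which are mentioned without proof in [8]. Nor have we treated the schemes of [7], [9] with time-invariant or freely time-varying LEKs.
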